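# The Price of Truthful Learning in Matching Markets under Social Influence

Claude

*Autonomous unpublished manuscript*

## Abstract

When preferences form on a social network, a matching platform learns what one player wants from the reports of her competitors. Deferred acceptance is then no longer strategy-proof. We ask how closely any learning protocol can approach stability and ex post truthfulness together, in the worst case over utilities and arm priorities. We consider $N\ge3$ players, $N$ arms, and a known Friedkin–Johnsen network whose anchoring weights are bounded away from zero. Let $r^\star$ be the smallest common bound on instability, failure probability, and the gain from lying. Let $\sigma$ be the largest Euclidean norm of the influence that a player receives from others. We prove that $c\,\sigma\le r^\star\le C(\sigma^2\log N)^{1/3}$ on every such network, and that both ends are attained. If there are no self-loops and the anchoring weights are also bounded away from one, then $r^\star\ge c(N\log N)^{-1/3}$. The complete graph attains this floor up to logarithmic factors. For large broadcast networks with at most $\sqrt N$ leaders, we determine the trade-off between small instability and small manipulability up to constants, with and without payments. The upper bounds come from a polynomial-time protocol that listens to a random panel. The lower bounds on $r^\star$ survive unlimited evaluations and arbitrary payments. They use markets in which displaced players compute a fast Fourier transform and thereby reconstruct the reports on which the platform relied.

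## 1 Introduction

Labor markets and school districts use the player-optimal stable matching largely because no player can improve her assignment by misreporting (Dubins & Freedman, 1981; Roth, 1982). This guarantee assumes that a report describes only the preferences of the person who makes it.

Anonymous (2026) studies markets where that assumption fails. Players evaluate arms individually, and their evaluations then spread through a social network. The main lesson of that work is that, to settle the ranking of one player, the *destination*, a platform may have to question another, the *source*. Its algorithm, SAE-Q, takes the answers at face value. But sources and destinations compete for the same arms, so a source can profit by steering a destination away from an arm that she wants herself.

In this paper, we determine how much stability and truthfulness must be lost to this conflict. Write $\Gamma_{w,u}$ for the influence of player $w$ on player $u$, and put
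$$\sigma^2=\max_u\sum_{w\ne u}\Gamma_{w,u}^2 .$$
The same squared weights govern sample allocation in SAE-Q. We show that they also govern incentives. Our contributions are as follows, for a known network with anchoring weights bounded away from zero and equally many players and arms.

- **A limit on all protocols (Section 5).** The price of truthfulness $r^\star$ is at least $c\sigma$. It is at least $c(N\log N)^{-1/3}$ on every network without self-loops whose anchoring weights are also bounded away from one. Both bounds hold when all arms share one priority order and the platform may use payments.
- **An efficient protocol (Section 6).** Running deferred acceptance on scores from a random panel gives $r^\star\le C(\sigma^2\log N)^{1/3}$ for arbitrary priorities. Hence $r^\star=\widetilde\Theta(N^{-1/3})$ on the complete graph, and no network in the class above does better by more than logarithmic factors.
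- **The frontier for broadcast networks (Section 6).** With at most $\sqrt N$ leaders and large $N$, the panel protocol is optimal up to constants for every vector of influence weights. With $m$ equal leaders of total weight $1/2$, the least gain from lying at small instability $\varepsilon$ has order $\log N/(m\varepsilon^2)+(\log N/m)^{1/3}$, capped at a constant. Payments remove exactly the second term.

## 2 Motivating Illustration of Strategic Influence

Take two players and two arms $a,b$, both of which rank player 1 first. Player 1 averages her own evaluation with that of player 2, and player 2 listens to nobody. Suppose their evaluations of $(a,b)$ are $(0.6,0.4)$ and $(0.6,0.3)$. Player 1 then prefers $a$, which leaves $b$ for player 2. If player 2 reports as though her evaluations were $(0.1,0.9)$, the platform concludes that player 1 prefers $b$. Player 2 receives $a$ and doubles her utility.

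Weakening the influence does not restore truthfulness, since a small push can still tip a near-tie. The platform can protect itself only by ignoring small differences. The question is how large the ignored differences must be.

## 3 Related Work

**Bandit learning in matching markets.** Our model of preference formation and feedback is that of Anonymous (2026), built on the dynamics of Friedkin & Johnsen (1990). Liu et al. (2020) and Kong & Li (2024) study deviations from matching-bandit algorithms when values are private, so that a report says nothing about another player's utility.

**Interdependent values.** Socially formed utilities are linear interdependent values. Exact implementation is known to fail in general for stable matching (Chakraborty et al., 2010), for efficient assignment (Che et al., 2015), and, with multidimensional signals, even with transfers (Jehiel & Moldovanu, 2001). McLean & Postlewaite (2015) obtain approximate ex post incentives for informationally small agents, using a prior and transfers. Our bounds use no prior. To our knowledge, they are the first matching upper and lower rates for stable matching with interdependent values. The idea of using a random set of agents as informants comes from auction design (Eden et al., 2019).

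**Privacy and reconstruction.** Insensitivity to any one report yields approximate truthfulness (McSherry & Talwar, 2007). Kannan et al. (2015) apply this principle to many-to-one stable matching with private values. Our lower bound adapts the reconstruction attack of Dinur & Nissim (2003), in the Hadamard form of Dwork & Yekhanin (2008). Hsu et al. (2014) use reconstruction to bound private allocation. A privacy lower bound does not itself give an incentive lower bound, because an outcome may reveal a report without hurting the reporter. We therefore make the market carry out the attack and penalize the players it identifies. That stable matchings can simulate circuits without fan-out goes back to Mayr & Subramanian (1992).

## 4 Model and Learning Protocol

**Social preferences.** There are $N$ players and $K$ arms. Player $w$ has intrinsic utilities $\mu_{w,v}\in(0,1]$. The network consists of a nonnegative column-stochastic matrix $P$ and anchoring weights $A=\operatorname{diag}(\alpha_u)$ with $0<\alpha\le\alpha_u\le1$. The utilities that players ultimately hold are
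$$\Theta=(\theta_{u,v})=\Gamma^\top\mu,\qquad \Gamma=A[I-P(I-A)]^{-1}=\sum_{k\ge0}A[P(I-A)]^k .$$
Thus $\Gamma$ is nonnegative and column-stochastic, and $\Gamma_{u,u}\ge\alpha$. Write $\Gamma(B,u)=\sum_{w\in B}\Gamma_{w,u}$. Being unmatched has utility zero. Each arm has a strict priority order and accepts every player. The platform knows $\Gamma$ and the priorities. Constants $c,C>0$ depend only on $\alpha$.

**Strategic feedback.** The platform schedules evaluations, possibly adaptively. When $w$ evaluates $v$, she privately observes an independent $\mathcal N(\mu_{w,v},1)$ sample and reports any number she likes. The platform eventually outputs a matching $M$ and, if payments are allowed, integrable payments $\pi_u$. Player $u$ obtains $\theta_{u,M(u)}+\pi_u$, computed from the true $\mu$.

**Definition 1.** A matching is *$\varepsilon$-stable* if no arm $v$ prefers to its assignment a player $u$ with $\theta_{u,v}>\theta_{u,M(u)}+\varepsilon$. Payments play no part in this condition. A protocol is:

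- *$(\varepsilon,\delta)$-stable* if, for every $\mu$, truthful reports lead to an $\varepsilon$-stable matching with probability at least $1-\delta$;
- *$\eta$-truthful* if, for every $\mu$, no player can raise her expected utility by more than $\eta$ while the others report truthfully. Her deviation may depend on $\mu$.

The triple $(\varepsilon,\delta,\eta)$ is *achievable* on $\Gamma$ if every priority profile admits a protocol with both properties. For $K=N$, the *price of truthfulness* is
$$r^\star(\Gamma)=\inf\{r:\ (r,r,r)\text{ is achievable without payments}\}.$$

A player can *imitate* any other row $\mu'_w$ by reporting fresh samples with those means. The outcome then has the same law as under truthful reporting at $(\mu'_w,\mu_{-w})$. Our lower bounds use only such deviations, so they apply however many evaluations are made.

## 5 Incentive Challenges

Throughout this section, set
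$$\lambda=\frac{\alpha^2}{1000},\qquad \rho=\eta+\delta>0,\qquad b=\frac{\alpha\lambda}{2\rho}.$$
Assume that $K\ge N\ge3$ and $\varepsilon\le\lambda$. Assume also that every priority order common to all arms admits an $(\varepsilon,\delta)$-stable, $\eta$-truthful protocol. Put $\bar\varepsilon=\min\{\varepsilon,\rho\}$ if these protocols use no payments, and $\bar\varepsilon=\varepsilon$ otherwise. Proofs are in Appendix A.

### 5.1 Source–Destination Conflict

Suppose a group of sources all lose when a destination follows their advice. Truthfulness then allows each member to move the destination's choice with probability only $O(\rho)$. A group of order $1/\rho$ sources must therefore be largely ignored.

**Proposition 1 (One destination).** *For every player $u$ and every set $B$ of at most $\min\{b,N-2\}$ other players, $\bar\varepsilon\ge\frac{2\lambda}{5}\Gamma(B,u)$.*

In particular, if $\Gamma$ has any positive off-diagonal entry, every $\delta$-correct procedure, including SAE-Q, has $\eta+\delta>\alpha\lambda/2$ for some common priority.

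### 5.2 Manipulability Lower Bound

On the complete graph, Proposition 1 gives only $r^\star\gtrsim N^{-1/2}$. The stronger bound forces the platform to ignore many groups at once.

**Theorem 1 (Reconstruction bound).** *Let $L\ge1$ and $n=2^h$ satisfy $240\cdot8^Ln^{3/2}(h+1)^2\le N$. Let $B_{\ell,j}$, for $\ell\in[L]$ and $j\in[n]$, be disjoint, possibly empty sets of at most $b$ players each. Suppose that at least $N/2$ players $u$ outside these sets satisfy $\Gamma(B_{\ell,j},u)\ge G_{\ell,j}\ge0$ for all $\ell,j$. Then*
$$\bar\varepsilon\ \ge\ \frac{\lambda}{120}\sum_{\ell=1}^L\Big(\sum_{j=1}^nG_{\ell,j}^2\Big)^{1/2}.$$

In the proof, destinations' choices encode the Hadamard transform of the groups' opinions. Chains of displaced players invert the transform, and a group is demoted when the decoded opinion is positive. Accurate choices would make the decoding correct, which truthfulness forbids.

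**Theorem 2 (Lower bounds on every network).**

*(a) $\max\{\bar\varepsilon,\rho\}\ge c\,\sigma$.*

*(b) If $P_{u,u}=0$ and $\alpha_u\le1-\alpha$ for all $u$, then $\max\{\bar\varepsilon,\rho\}\ge c\,(N\log N)^{-1/3}$.*

Without payments, $\max\{\bar\varepsilon,\rho\}=\rho$. These bounds then constrain $\eta+\delta$ even when a constant instability $\lambda$ is tolerated.

## 6 Panel-Based Learning

For a nonnegative vector $g$ sorted as $g_1\ge g_2\ge\cdots$ and an integer $t\ge1$, define
$$\kappa(g,t)=\sum_{i\le t}g_i+\Big(t\sum_{i>t}g_i^2\Big)^{1/2},\qquad \kappa_\Gamma(t)=\max_u\kappa\big((\Gamma_{w,u})_{w\ne u},t\big).$$
This is the classical formula for the $K$-functional between $\ell_1$ and $\ell_2$, up to constants (see Montgomery-Smith, 1990). The Cauchy–Schwarz inequality gives
$$\kappa(g,t)\le\sqrt{2t}\,\|g\|_2,\qquad \kappa(g,t')\le\sqrt{2t'/t}\;\kappa(g,t)\quad(t'\ge t).\tag{1}$$

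Our protocol drops each player's strongest influencers and estimates the remaining influence from a random panel.

> **Algorithm 1: Panel Deferred Acceptance**
>
> **Require:** an integer $t\ge1$, $\zeta>0$, and $\delta\in(0,1)$. Set $\kappa=\kappa_\Gamma(t)$, $\Lambda=\log(2N^2K)$, and $p=\min\{1,\Lambda/t\}$.
>
> 1. Evaluate every pair $n_0=\lceil2\zeta^{-2}\log(2NK/\delta)\rceil$ times on a fixed schedule. Let $\hat\mu$ be the average reports clipped to $[0,1]$, and let $\hat\Theta=\Gamma^\top\hat\mu$.
> 2. Draw independent $\xi_w\sim\mathrm{Bernoulli}(p)$. Let $W_u$ contain all players except $u$ and the $t$ others with the largest $\Gamma_{w,u}$. Set $\tilde\theta_{u,v}=\Gamma_{u,u}\hat\mu_{u,v}+p^{-1}\sum_{w\in W_u}\xi_w\Gamma_{w,u}\hat\mu_{w,v}$.
> 3. If some entry of $\tilde\Theta-\hat\Theta$ exceeds $3\kappa$ in absolute value, reset $\tilde\Theta=\hat\Theta$.
> 4. Return the result $M$ of player-proposing deferred acceptance on $\tilde\Theta$, with fixed tie-breaking and the outside option last.
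> 5. If payments are allowed, pay each matched player $\tilde\theta_{u,M(u)}-\hat\theta_{u,M(u)}$.

**Theorem 3 (Panel guarantee).** *For every network and priority profile, Algorithm 1 is $(6\kappa+2\zeta,\delta)$-stable. With payments it is $\eta_1$-truthful, where $\eta_1=30p+10\delta+2\zeta$. Without payments it is $(\eta_1+6\kappa)$-truthful. It uses $NKn_0$ evaluations and time polynomial in $N,K,n_0$.*

*Under truthful reports, with probability at least $1-\delta$, its output is the player-optimal stable matching of a matrix within $3\kappa+\zeta$ of $\Theta$ entrywise. It therefore equals the player-optimal socially stable matching when all preference gaps exceed $6\kappa+2\zeta$.*

**Corollary 1 (Price of truthfulness).** *For $K=N\ge3$, every network satisfies*
$$c\,\sigma\ \le\ r^\star(\Gamma)\ \le\ C(\sigma^2\log N)^{1/3}.$$
*On the complete graph with uniform weights and a common anchoring weight in $[\alpha,1-\alpha]$,*
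$$c\,(N\log N)^{-1/3}\ \le\ r^\star(\Gamma)\ \le\ C\,(\log N/N)^{1/3}.$$
*The lower bounds remain valid if payments are allowed.*

A *broadcast network* has $m$ leaders whom nobody influences. Every other player gives weight $g_w$ to leader $w$ and weight $1-\sum_wg_w\ge\alpha$ to herself.

**Theorem 4 (Broadcast frontier).** *Consider a broadcast network with $m\le\sqrt N$ and $K=N\ge N_0$, an absolute constant. Let $0<\varepsilon\le\lambda$, $0<\delta\le\eta\le\alpha\lambda/4$, and $t=\lceil\eta^{-1}\log N\rceil$.*

*(a) With payments, $(\varepsilon,\delta,\eta)$ is achievable if $\varepsilon\ge C\kappa(g,t)$, and only if $\varepsilon\ge c\,\kappa(g,t)$.*

*(b) Without payments, the same holds with $\min\{\varepsilon,\eta\}$ in place of $\varepsilon$ in both conditions.*

For $g_w=1/(2m)$ we have $\kappa(g,t)\asymp\min\{1,\sqrt{t/m}\}$. So for $\varepsilon$ below a small constant, the least achievable $\eta$ with $\delta\le\eta$ has order
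$$\min\Big\{1,\frac{\log N}{m\varepsilon^2}\Big\}\ \text{ with payments},\qquad \min\Big\{1,\frac{\log N}{m\varepsilon^2}+\Big(\frac{\log N}{m}\Big)^{1/3}\Big\}\ \text{ without}.$$

**Remark 1 (Both ends are attained).** In this example $\sigma^2=1/(4m)$ and $r^\star\asymp\min\{1,(\sigma^2\log N)^{1/3}\}$. Vanishing individual influence is thus not enough: $r^\star\to0$ exactly when $m/\log N\to\infty$. At the other end, suppose each column of $\Gamma$ has at most one positive off-diagonal entry. Then $\kappa_\Gamma(t)=\sigma$ for all $t$, and $r^\star\asymp\sigma$.

## 7 Conclusion

Social influence creates a conflict between stability and truthfulness that neither evaluations nor payments can remove. A random panel resolves it optimally up to constants on the broadcast networks of Theorem 4, and up to logarithmic factors on the complete graph. For general networks our bounds differ polynomially, and the exact rate on sparse expanders remains open. The lower bounds concern worst-case markets and ex post incentives. Better guarantees may be possible under a known prior.

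## References

Anonymous. Learning stable matchings under social influence: A bandit approach. Submission to ICLR 2027, 2026.

A. Chakraborty, A. Citanna, and M. Ostrovsky. Two-sided matching with interdependent values. *Journal of Economic Theory*, 2010.

Y.-K. Che, J. Kim, and F. Kojima. Efficient assignment with interdependent values. *Journal of Economic Theory*, 2015.

I. Dinur and K. Nissim. Revealing information while preserving privacy. *PODS*, 2003.

L. Dubins and D. Freedman. Machiavelli and the Gale–Shapley algorithm. *American Mathematical Monthly*, 1981.

C. Dwork and S. Yekhanin. New efficient attacks on statistical disclosure control mechanisms. *CRYPTO*, 2008.

A. Eden, M. Feldman, A. Fiat, K. Goldner, and A. Karlin. Combinatorial auctions with interdependent valuations: SOS to the rescue. *EC*, 2019.

N. Friedkin and E. Johnsen. Social influence and opinions. *Journal of Mathematical Sociology*, 1990.

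J. Hsu, Z. Huang, A. Roth, T. Roughgarden, and Z. S. Wu. Private matchings and allocations. *STOC*, 2014.

P. Jehiel and B. Moldovanu. Efficient design with interdependent valuations. *Econometrica*, 2001.

S. Kannan, J. Morgenstern, A. Roth, and Z. S. Wu. Approximately stable, school optimal, and student-truthful many-to-one matchings (via differential privacy). *SODA*, 2015.

F. Kong and S. Li. Improved bandits in many-to-one matching markets with incentive compatibility. *AAAI*, 2024.

L. T. Liu, H. Mania, and M. I. Jordan. Competing bandits in matching markets. *AISTATS*, 2020.

E. Mayr and A. Subramanian. The complexity of circuit value and network stability. *Journal of Computer and System Sciences*, 1992.

R. McLean and A. Postlewaite. Implementation with interdependent valuations. *Theoretical Economics*, 2015.

F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

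S. Montgomery-Smith. The distribution of Rademacher sums. *Proceedings of the AMS*, 1990.

J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics*, 1987.

A. E. Roth. The economics of matching: Stability and incentives. *Mathematics of Operations Research*, 1982.

## A Lower Bounds for Truthful Matching

We retain the assumptions of Section 5. A player is *earlier* than another if she has higher common priority. Let $\mathcal E$ be the event that the output is $\varepsilon$-stable.

### A.1 Tiered Markets

Set $a=\alpha/20$, so that $\lambda=\alpha a/50$. A *tiered market* consists of a common priority order, disjoint sets of players called *blocks*, and three $N\times K$ matrices:

- tiers $T$, with entries in $\{0,1,2\}$;
- offsets $O$, with entries in $[-2,2]$;
- patterns $\psi$, with entries in $[-1,1]$ and zero rows outside the blocks.

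Entries that we do not specify are zero, and $\psi_{w,\varnothing}=0$. Let $J$ be the all-ones matrix. For $x\in\{\pm1\}^N$, define
$$\mu(x)=(\Gamma^\top)^{-1}\big(\tfrac12J+aT-\lambda O\big)+\lambda\operatorname{diag}(x)\psi .$$
The resulting social utilities are
$$\Theta(x)=\tfrac12J+aT-\lambda O+\lambda\Gamma^\top\operatorname{diag}(x)\psi .\tag{2}$$
A *boost* of $\mu(x)$ raises one entry by $a/4$.

The matrix $(\Gamma^\top)^{-1}=A^{-1}[I-(I-A)P^\top]$ fixes constant vectors and has absolute row sums at most $2/\alpha$. Hence every entry of $\mu(x)$, boosted or not, is within $\frac2\alpha(2a+2\lambda)+\lambda+\frac a4<\frac14$ of $\frac12$. All these matrices are therefore admissible.

**Lemma 1 (Tiers).** *In an $\varepsilon$-stable matching at $\mu(x)$ or at a boost of it, each player holds an arm of her highest tier among the arms not held by earlier players.*

*Proof.* By (2), $\Theta(x)$ is within $3\lambda$ of $\frac12J+aT$ entrywise. A boost raises entries by at most $a/4$. An arm of higher tier is thus better by at least $\frac34a-6\lambda>\varepsilon$, and every arm is worth more than $\varepsilon$. Since $K\ge N$, some arm is not held by an earlier player. Every such arm either holds the player or prefers her to its assignment. The claim follows from $\varepsilon$-stability. $\square$

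In each construction, the earliest players are *listeners*, who have disjoint nonempty sets of tier-2 arms. The *regret* of a listener $u$ is $\max_v\theta_{u,v}-\theta_{u,M(u)}\ge0$.

**Lemma 2 (Listeners).** *At every $\mu(x)$, each listener satisfies $\mathbb E[\mathrm{regret}\cdot\mathbf 1_{\mathcal E}]\le\bar\varepsilon$.*

*Proof.* By Lemma 1, earlier listeners take their own tier-2 arms. So on $\mathcal E$ the best arm $v$ of $u$ is available, and her regret is at most $\varepsilon$.

Now suppose there are no payments, and let $u$ imitate the boost of entry $(u,v)$. At the boosted matrix she prefers $v$ to every other arm by at least $\alpha a/4>\varepsilon$. Hence she receives $v$ with probability at least $1-\delta$, and her true expected utility is at least $\theta_{u,v}-\delta$. By truthfulness, her expected regret under truthful reporting is at most $\eta+\delta$. $\square$

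A block $B=\{w_1,\dots,w_k\}$ *reads* an arm $v_0$ if there are further arms $v_1,\dots,v_k$ with the following properties.

1. The players $w_1,\dots,w_k$ are consecutive in the priority order.
2. Player $w_i$ has $v_{i-1}$ in tier 2, $v_i$ in tier 1, and all other arms in tier 0.
3. $\psi_{w_i,v_{i-1}}=1$ and $\psi_{w_i,v_i}=0$.
4. In every $\varepsilon$-stable matching at every $\mu(x)$, no player earlier than $w_1$ holds any of $v_1,\dots,v_k$.

Set $\hat X_B=+1$ if a player earlier than $w_1$ holds $v_0$, and $\hat X_B=-1$ otherwise. From now on, draw an independent uniform sign $X_B$ for each block, and set $x_w=X_B$ for $w\in B$.

**Lemma 3 (Readers).** *If $B$ reads an arm and $1\le|B|\le b$, then $\Pr(\mathcal E\cap\{\hat X_B\ne X_B\})\ge1/5$.*

*Proof.* Consider any $x$, not necessarily constant on blocks. On $\mathcal E$, Lemma 1 shows that every $w_i$ receives $v_{i-1}$ if $\hat X_B=-1$, and every $w_i$ receives $v_i$ otherwise. Writing $f(x)=\Pr_x(\hat X_B=-1)$, we obtain
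$$|\mathbb E_x\psi_{w,M(w)}-f(x)|\le2\delta\qquad(w\in B).$$

Let $x^+$ and $x^-$ differ only in that $x_w^\pm=\pm1$, for some $w\in B$. Row $w$ of $\Theta(x^+)-\Theta(x^-)$ is $2\lambda\Gamma_{w,w}\psi_w$. Add the two inequalities saying that neither type of $w$ gains more than $\eta$ by imitating the other. As in Rochet (1987), the payments cancel, leaving
$$2\lambda\Gamma_{w,w}\big(\mathbb E_{x^+}\psi_{w,M(w)}-\mathbb E_{x^-}\psi_{w,M(w)}\big)\ge-2\eta .$$
Therefore $f(x^+)-f(x^-)\ge-\eta/(\alpha\lambda)-4\delta\ge-\rho/(\alpha\lambda)$.

Fix the signs outside $B$, and switch the members of $B$ from $-1$ to $+1$ one at a time. The initial and final values of $f$ satisfy $f_+-f_-\ge-b\rho/(\alpha\lambda)=-\frac12$. Thus
$$\Pr(\hat X_B\ne X_B)=\mathbb E\big[\tfrac12f_++\tfrac12(1-f_-)\big]\ge\tfrac14 .$$
Finally, $b\ge1$ implies $\Pr(\mathcal E^c)\le\delta\le\alpha\lambda/2<1/20$. $\square$

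*Proof of Proposition 1.* Assume that $B$ is nonempty. Make $u$ the only listener, with two tier-2 arms indexed by $y=\pm1$. Set $\psi_{w,y}=y$ for $w\in B$. Let $B$ come next in priority and read the arm $+1$. This uses $|B|+2\le K$ arms.

By (2), arm $y$ is worth $\frac12+2a+\lambda yX_B\Gamma(B,u)$ to $u$. On $\mathcal E$ she holds the arm $\hat X_B$, so her regret is $2\lambda\Gamma(B,u)$ whenever $\hat X_B\ne X_B$. Lemmas 2 and 3 give the claim. $\square$

**Remark 2 (Ties).** Each construction uses finitely many utility matrices. Adding one small generic matrix to all of them removes every tie. It preserves their differences and Lemma 1, and changes regrets by an arbitrarily small amount. The bounds therefore also hold for protocols defined only on strict preferences.

### A.2 Proof of Theorem 1

We first show that binary choices against staggered thresholds estimate a real number.

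**Lemma 4.** *Let $R>0$ and $o_i=R(2i-1-D)/D$ for $i\in[D]$. For $z\in\mathbb R$ and $y\in\{\pm1\}^D$, put*
$$\hat z=\frac RD\sum_iy_i,\qquad \mathrm{reg}=\frac1D\sum_i\big(|z-o_i|-y_i(z-o_i)\big).$$
*Then $(\hat z-z)^2\le2R\,\mathrm{reg}+(R/D)^2+(|z|-R)_+^2$.*

*Proof.* Suppose $k$ of the signs are positive, so that $\hat z=R(2k-D)/D$. Since $\sum_io_i=0$,
$$\frac1D\sum_iy_io_i\ \ge\ \frac2D\sum_{i\le k}o_i=\frac{\hat z^2}{2R}-\frac R2,$$
with equality when the first $k$ signs are the positive ones. Hence
$$\frac1D\sum_iy_i(z-o_i)\le\frac{z^2+R^2-(\hat z-z)^2}{2R}.$$
Let $d$ be the distance from $z$ to the grid $\{R(2k-D)/D:0\le k\le D\}$. The equality case at the nearest grid point gives $\frac1D\sum_i|z-o_i|\ge(z^2+R^2-d^2)/(2R)$. Subtract, and use $d^2\le(R/D)^2+(|z|-R)_+^2$. $\square$

Identify $[n]$ with $\{0,1\}^h$, and let $H_{q,j}=(-1)^{q\cdot j}$. Then $H$ is symmetric and $H^2=nI$. Put $S_\ell=(\sum_jG_{\ell,j}^2)^{1/2}$. After discarding indices with $S_\ell=0$, we may assume that every $S_\ell$ is positive. Set $R_\ell=2S_\ell$ and $E=2^L+h$. Choose a multiple $D$ of $2L$ with
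$$32LE\sqrt n\le D\le34LE\sqrt n .$$
The blocks are the sets $B_{\ell,j}$, with signs $X_{\ell,j}$. All listeners and residents below are taken from the $N/2$ players in the hypothesis. Players with no role come last in priority.

**Step 1: Listeners encode the transform.** There is one listener $u=(q,i)$ for each $q\in\{0,1\}^h$ and $i\in[D]$. She has $2^L$ tier-2 arms $(u,y)$, one for each $y\in\{\pm1\}^L$. With $o_{\ell,i}=R_\ell(2i-1-D)/D$, set
$$O_{u,(u,y)}=\sum_\ell y_\ell\,o_{\ell,i},\qquad \psi_{w,(u,y)}=y_\ell H_{q,j}\frac{G_{\ell,j}}{\Gamma(B_{\ell,j},u)}\quad(w\in B_{\ell,j}),$$
where $0/0=0$. These entries are in range, because $\sum_\ell R_\ell\le2\sum_{\ell,j}G_{\ell,j}\le2$. By (2),
$$\theta_{u,(u,y)}=\tfrac12+2a+\lambda\sum_\ell y_\ell(Z_{\ell,q}-o_{\ell,i}),\qquad Z_{\ell,q}=\sum_jH_{q,j}G_{\ell,j}X_{\ell,j}.\tag{3}$$
On $\mathcal E$, let $y^{q,i}$ index the arm held by listener $(q,i)$. Define
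$$\hat Z_{\ell,q}=\frac{R_\ell}{D}\sum_iy^{q,i}_\ell,\qquad F_{\ell,j}=\frac1n\sum_qH_{q,j}\hat Z_{\ell,q}.$$

**Step 2: Displacement inverts the transform.** A *pool* is a set of arms together with equally many *residents*. The residents are numbered $1,2,\dots$, and higher numbers are earlier in priority. Each resident has the arms of her own pool in tier 2, and the arms of one *successor* pool in tier 1. When a pool has several successors, they are assigned to its residents cyclically.

The *load* of a pool is the number of its arms held by players earlier than its residents. By Lemma 1, a load of $k$ displaces exactly the residents $1,\dots,k$. Provided the successors have room, the load is thus divided equally among them. The rounding error is less than $1$, and at most $1/2$ when there are two successors.

We use the following layers of pools. Their residents follow the listeners in priority, layer by layer.

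1. Each arm $((q,i),y)$ forms a pool of size one. Its successor is the pool $(q,y)$.
2. Each pool $(q,y)$ has size $2D$. Its $L$ successors are the pools $(\ell,0,q,y_\ell)$.
3. For $k=0,\dots,h$, there are pools $(\ell,k,j,s)$ of size $2D$, where $j\in\{0,1\}^h$ and $s=\pm1$. For $k\ge1$, the two successors of $(\ell,k-1,j,s)$ are the pools $(\ell,k,j',s(-1)^{j_kj'_k})$, where $j'$ agrees with $j$ outside coordinate $k$.

Each resident of a pool with $k=h$ has a private tier-1 arm in place of a successor.

The load of $(q,y)$ is the number of $i$ with $y^{q,i}=y$, which is at most $D$. Define the *ideal loads* of later pools by dividing exactly instead of rounding. The ideal load of $(\ell,0,q,s)$ is $\#\{i:y^{q,i}_\ell=s\}/L$, and its true load differs from this by at most $2^{L-1}$. Each later pool has exactly two predecessors and receives half of the load of each. By induction, ideal loads are at most $D/L$, and each layer increases the error by at most $1$. All errors are therefore at most $E$, and no pool is asked to admit more than $D/L+E\le2D$ players.

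A fraction $1/n$ of the ideal load of $(\ell,0,q,s)$ reaches $(\ell,h,j,sH_{q,j})$. Hence the ideal load of $(\ell,h,j,+1)$ is
$$\frac1{nL}\sum_q\#\{i:y^{q,i}_\ell=H_{q,j}\}=\frac{D}{2L}\Big(1+\frac{F_{\ell,j}}{R_\ell}\Big).\tag{4}$$

**Step 3: Blocks read their decoded signs.** The blocks follow all residents in priority. Block $B_{\ell,j}$, using fresh arms $v_1,v_2,\dots$, reads the private arm of resident number $D/(2L)$ of the pool $(\ell,h,j,+1)$. Condition 4 for reading holds because every earlier player receives one of her own tier-1 or tier-2 arms. This is true for every $x$, since Step 2 allows arbitrary choices by the listeners.

On $\mathcal E$, we have $\hat X_{\ell,j}=+1$ exactly when the load of $(\ell,h,j,+1)$ is at least $D/(2L)$. By (4),
$$\hat X_{\ell,j}\ne X_{\ell,j}\quad\Longrightarrow\quad X_{\ell,j}F_{\ell,j}\le\frac{2LER_\ell}{D}\le\frac{S_\ell}{8\sqrt n}.\tag{5}$$

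The construction fits in the market. The number of listeners and residents, and also the number of arms introduced in Steps 1 and 2, is at most
$$nD\big(3\cdot2^L+4L(h+2)\big)\le7\cdot2^LnD(h+1)\le119\cdot8^Ln^{3/2}(h+1)^2\le N/2 .$$
The blocks contain at most $N/2$ players, so they need at most $N/2$ further arms.

**Step 4: Decoding errors force regret.** Fix $\ell$ and omit it from the notation. Let $\mathrm{reg}$ be the average over $(q,i)$ of $|Z_q-o_i|-y^{q,i}(Z_q-o_i)$. By (5), a decoding error at $j$ implies $G_j\le|F_j-G_jX_j|+S/(8\sqrt n)$. Parseval's identity gives
$$\sum_j(F_j-G_jX_j)^2=\frac1n\sum_q(\hat Z_q-Z_q)^2 .$$
Combining these facts with Lemma 4, we obtain on $\mathcal E$
$$\sum_jG_j^2\,\mathbf 1\{\hat X_j\ne X_j\}\le8S\,\mathrm{reg}+\frac{8S^2}{D^2}+\frac2n\sum_q(|Z_q|-R)_+^2+\frac{S^2}{32}.$$
Empty blocks have $G_j=0$ and contribute nothing on the left.

Now $(|z|-R)_+\le z^2/(4R)$ and $\mathbb EZ_q^4\le3S^4$, so $\mathbb E(|Z_q|-R)_+^2\le3S^2/64$. Multiply the last display by $\mathbf 1_{\mathcal E}$ and take expectations. Lemma 3 and $D\ge64$ yield
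$$\frac{S^2}5\le8S\,\mathbb E[\mathrm{reg}\cdot\mathbf 1_{\mathcal E}]+\frac{S^2}{512}+\frac{S^2}{8}.$$
Thus $\mathbb E[\mathrm{reg}_\ell\cdot\mathbf 1_{\mathcal E}]\ge S_\ell/120$. By (3), the average regret of the listeners on $\mathcal E$ is $\lambda\sum_\ell\mathrm{reg}_\ell$. Lemma 2 completes the proof. $\square$

### A.3 Proof of Theorem 2

**(a)** Put $r=\max\{\bar\varepsilon,\rho\}$ and $k=\lfloor\alpha\lambda/(2r)\rfloor\le b$. If $k=0$, the claim follows from $\sigma\le1$. Otherwise, fix $u$, and let $\gamma$ be the sum of the $k$ largest entries $\Gamma_{w,u}$ with $w\ne u$, or of all of them if $k\ge N$. The largest $\min\{k,N-2\}$ entries carry at least half of $\gamma$. Proposition 1 therefore gives $\gamma\le5r/\lambda$. Every remaining entry is at most $\gamma/k$, so
$$\sum_{w\ne u}\Gamma_{w,u}^2\le\gamma^2+\gamma/k\le Cr^2 .$$

**(b)** The series for $\Gamma$ gives $\Gamma_{w,u}\ge\alpha_wP_{w,u}(1-\alpha_u)$. Hence $\sum_{w\ne u}\Gamma_{w,u}\ge\beta:=\alpha^2$ and $\sigma\ge\beta/\sqrt N$. By (a), it suffices to treat large $N$.

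Suppose that $\max\{\bar\varepsilon,\rho\}\le r:=c_1(N\log N)^{-1/3}$ for a small constant $c_1$. Part (a) gives $\sigma\le Cr$. Put $k=\alpha\lambda/(2r)\le b$. Take $L=1$ and the largest $n$ allowed by Theorem 1, so that $n\asymp(N/\log^2N)^{2/3}$. Then $nk=O(N/(c_1\log N))$, which is at most $N/2$ for large $N$.

Assign the players independently to $n$ disjoint blocks. Each player joins each given block with probability $\omega=k/(2N)$, and otherwise stays unassigned. By a Chernoff bound, a given block has more than $k$ members with probability at most $\exp(-k/6)$.

Fix $u$. Off-diagonal entries $\Gamma_{w,u}$ larger than $2\sigma^2/\beta$ sum to at most $\beta/2$, so the smaller ones sum to at least $\beta/2$. A Chernoff bound for the smaller entries gives
$$\Pr\Big(\Gamma(B_j,u)<\frac{\omega\beta}4\Big)\le\exp\Big(-\frac{\omega\beta^2}{32\sigma^2}\Big)\le\exp\Big(-\frac{c\log N}{c_1^3}\Big)\le N^{-3}$$
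when $c_1$ is small. By a union bound, some assignment has $|B_j|\le k$ and $\Gamma(B_j,u)\ge\omega\beta/4$ for all $j$ and $u$. At least $N/2$ players are then unassigned, so Theorem 1 gives
$$r\ge c\sqrt n\,\omega\ge\frac{c}{r}(N\log N)^{-2/3}.$$
Here $c$ does not depend on $c_1$. The inequality says that $c_1^2\ge c$, which fails for small $c_1$. $\square$

## B Analysis of Panel Deferred Acceptance

### B.1 Proof of Theorem 3

**Step 1: Accuracy.** Under truthful reports, Gaussian tail bounds give $\max_{w,v}|\hat\mu_{w,v}-\mu_{w,v}|\le\zeta$ with probability at least $1-\delta$. Since $\Gamma$ is column-stochastic, $\hat\Theta$ is then within $\zeta$ of $\Theta$. Line 3 places $\tilde\Theta$ within $3\kappa+\zeta$ of $\Theta$. A matching that is stable for $\tilde\Theta$ is therefore $(6\kappa+2\zeta)$-stable for $\Theta$. If all gaps exceed $6\kappa+2\zeta$, the two matrices induce the same rankings.

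**Step 2: For any reports, line 3 resets with probability at most $p$.** Before the reset,
$$\tilde\theta_{u,v}-\hat\theta_{u,v}=-\sum_{w\notin W_u\cup\{u\}}\Gamma_{w,u}\hat\mu_{w,v}+\sum_{w\in W_u}\Big(\frac{\xi_w}p-1\Big)\Gamma_{w,u}\hat\mu_{w,v}.\tag{6}$$
The first sum is at most $\kappa$. The second vanishes if $p=1$, $\kappa=0$, or $t\ge N-1$.

Otherwise $p=\Lambda/t\ge1/N$. Every $w\in W_u$ has $\Gamma_{w,u}\le\kappa/t$, and $\sum_{w\in W_u}\Gamma_{w,u}^2\le\kappa^2/t$. The terms of the second sum are thus independent, centered, and bounded by $\kappa/\Lambda$, with total variance at most $\kappa^2/\Lambda$. By Bernstein's inequality, the sum exceeds $2\kappa$ in absolute value with probability at most $2\exp(-6\Lambda/5)$. A union bound over $(u,v)$ gives at most $1/N\le p$.

**Step 3: Incentives.** We use the theorem of Dubins & Freedman (1981) and Roth (1982): in player-proposing deferred acceptance with strict preferences, no player can obtain an arm that she ranks higher by submitting a different list.

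Couple the truthful run with a run in which $w$ deviates, using the same panel and the same observations for the other players. The schedule is fixed, so only row $w$ of $\hat\mu$ differs between the runs. The panel is independent of both sets of reports. With probability at least $1-3p-\delta$, all of the following hold:

- $\xi_w=0$;
- neither run resets;
- the truthful $\hat\Theta$ is within $\zeta$ of $\Theta$.

On this event, the other players have the same scores in both runs. Let $v$ and $v'$ be the assignments of $w$ in the truthful and deviating runs. Below, scores refer to the truthful run, and the outside option has score zero. Since all scores are nonnegative, the cited theorem gives $\tilde\theta_{w,v'}\le\tilde\theta_{w,v}$. Without payments, the gain of $w$ is therefore at most $6\kappa+2\zeta$.

With payments, (6) shows that the payment offered to $w$ for each arm does not involve her own reports. In either run, her utility from an assignment $v''$ is $\tilde\theta_{w,v''}+(\theta_{w,v''}-\hat\theta_{w,v''})$. Her gain is thus at most $2\zeta$.

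Outside the event, the gain is at most $1+6\kappa$, because payments are bounded by $3\kappa$. If the $t$ largest weights of a player sum to $\gamma$, then $t\sum_{i>t}g_i^2\le\gamma(1-\gamma)\le1/4$. Hence $\kappa\le3/2$ and $1+6\kappa\le10$. Taking expectations proves both bounds. $\square$

### B.2 Proof of Corollary 1

The lower bounds follow from Theorem 2, and are immediate when $r^\star\ge\lambda$.

For the upper bound, let $r=(\sigma^2\Lambda)^{1/3}$, where $\Lambda\le4\log N$. If $r\ge1$ there is nothing to prove. If $r=0$, let $t\to\infty$ and $\zeta,\delta\to0$ in Theorem 3. Otherwise take $t=\lceil\Lambda/r\rceil$ and $\zeta=\delta=r$. Then $p\le r$, and (1) gives $\kappa\le2\sigma\sqrt{\Lambda/r}=2r$. Theorem 3 yields $r^\star\le Cr$.

On the complete graph, the off-diagonal entries of $\Gamma$ are equal by symmetry, so $\sigma^2\le1/(N-1)$. $\square$

## C Proof of Theorem 4

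**Sufficiency.** Here $\kappa_\Gamma(\cdot)=\kappa(g,\cdot)$. Run Algorithm 1 with $480t$ in place of $t$. Then $30p\le\eta/4$, and (1) gives $\kappa\le31\,\kappa(g,t)$. Choosing $\zeta$ and the failure probability small enough in Theorem 3 proves both claims.

**Necessity.** Let $k=\lfloor\alpha\lambda/(4\eta)\rfloor$, so that $1\le k\le b$. Let $L=\lfloor(\log_2N)/15\rfloor$, and let $n$ be the power of two in $[m,2m)$. For $N\ge N_0$ we have $L\ge1$. The size condition of Theorem 1 also holds, since $8^Ln^{3/2}\le3N^{19/20}$.

Sort the leaders by decreasing weight, and cut them into consecutive blocks of $k$, the last possibly shorter. Let $G_1\ge G_2\ge\cdots$ be the total weights of the blocks, padded with zeros. Assign block $i$ to the index $\ell\in[L]$ with $\ell\equiv i\pmod L$. Similar partitions appear in Montgomery-Smith (1990). Put $S_\ell^2=\sum_{i\equiv\ell}G_i^2$.

Since $S_\ell\ge G_\ell$, we have $\sum_\ell S_\ell\ge\sum_{w\le kL}g_w$. Moreover, every weight in block $i+1$ is at most $G_i/k$. Hence
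$$S_\ell^2\ \ge\ \sum_{i\ge1}G_{iL}^2\ \ge\ \frac1L\sum_{i\ge L}G_i^2\ \ge\ \frac kL\sum_{w>kL}g_w^2 .$$
Averaging the two resulting bounds on $\sum_\ell S_\ell$ gives $\sum_\ell S_\ell\ge\frac12\kappa(g,kL)$.

All of the $N-m\ge N/2$ non-leaders satisfy the hypothesis of Theorem 1, so $\bar\varepsilon\ge\frac{\lambda}{240}\kappa(g,kL)$. Since $ct\le kL\le t$, (1) gives $\bar\varepsilon\ge c\,\kappa(g,t)$. Finally, $\bar\varepsilon\le\varepsilon$ in all cases, and $\bar\varepsilon\le2\min\{\varepsilon,\eta\}$ without payments. $\square$
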